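# Nearly Tight Hardness of Approximation for Post-hoc Scaling under Prior Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained classifier can be protected against shifts in the class priors by multiplying each class score by a tuned constant. We ask how close an efficient algorithm can come to the best such scaling. The objective is that of Wei et al. (2023): the largest validation error over class priors within divergence $\delta$ of uniform. For $m$ classes and logits of bounded precision, an algorithm that ignores $\delta$ and minimizes the worst class error has approximation ratio $\max\{1,(\log m)/\delta\}$ under the KL divergence. We prove that this is nearly optimal. For all fixed $\delta,\varepsilon>0$, no polynomial-time algorithm that outputs one scaling has ratio $(\log m)^{1-\varepsilon}$, unless NP has quasi-polynomial-time algorithms. Under the reverse KL divergence the same algorithm has ratio $1/(1-e^{-\delta})$, and every smaller constant is NP-hard. Both lower bounds hold on validation sets where the average error and the worst class error can each be minimized exactly in polynomial time. In contrast, a rule with one threshold per *pair* of classes, with abstentions counted as errors, can be fitted efficiently to within a factor $2+\varepsilon$ of the best scaling. Under KL, the factor 2 is optimal for such rules unless P = NP.

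## 1 Introduction

The class frequencies that a model meets after deployment are rarely those it was trained on. An inexpensive remedy is to keep the model fixed and rescale its predictions, with one multiplier per class chosen on held-out data. Wei et al. (2023) made this remedy adjustable. Their method, DROPS, targets the lowest accuracy over a ball of class priors of radius $\delta$. Radius zero gives the average class accuracy, infinite radius gives the worst class accuracy, and the radii in between are the purpose of the method.

The convergence theorem for DROPS (Theorem 3 of that paper) has three restrictions. It concerns a convex proper loss rather than accuracy. It applies to an average of many rescaled models rather than to one scaling. It also has an additive term for the model's error in estimating class probabilities, which no amount of validation data removes. The natural strengthening would be an efficient method that, for any model, returns a scaling whose robust error is comparable to that of the best scaling.

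We determine how far this strengthening is possible. For logits of bounded precision, the worst class error can be minimized exactly. At any fixed KL radius, the resulting scaling is within a factor $O(\log m)$ of optimal. Our main result is that no polynomial-time algorithm improves this to $(\log m)^{1-\varepsilon}$, unless NP has quasi-polynomial-time algorithms. For reverse KL, the other divergence that Wei et al. evaluate, the ratio obtained by ignoring the radius is exactly optimal unless P = NP. In the worst case, knowing the radius is therefore of almost no use to an efficient algorithm that outputs one scaling. The difficulty comes from the interpolation itself, since both endpoints are tractable on our hard instances.

A slightly larger post-hoc rule avoids the obstacle. With one threshold for each pair of classes, a convex program comes within a factor $2+\varepsilon$ of the best scaling at every radius, with no assumption on calibration. Under KL, and with abstentions counted as errors, we show that any smaller constant is NP-hard for these rules.

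## 2 Background

**Validation Sets.** There are $m\ge2$ classes. Class $i$ has $n_i\ge1$ validation examples, and $n=\sum_i n_i$. Each example is represented by the logit vector $z$ that the pre-trained model assigns to it. We measure logits in units of their precision, so that $z\in\{-W,\dots,W\}^m$. *Polynomial time* means polynomial in $m$, $n$ and $W$. Logarithms are natural, and QP denotes deterministic quasi-polynomial time.

**Post-hoc Scalings.** Multiplying the predicted probability of class $i$ by $e^{b_i}$ adds $b_i$ to its logit. A *scaling* is thus a vector of offsets $b\in\mathbb R^m$. It is correct on an example $z$ of class $i$ if
$$z_i+b_i>z_j+b_j\qquad\text{for all }j\ne i.$$
Breaking ties in a fixed order gives nothing more, since a small perturbation of $b$ has the same effect. We write $\ell_i(b)$ for the fraction of class-$i$ examples on which $b$ is not correct.

**Balls of Priors.** Let $\mathbf u$ be the uniform prior. Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and put $f(0)=\lim_{t\downarrow0}f(t)$. Define
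$$\mathbb G(\delta)=\Big\{g\in\Delta_m:\ \frac1m\sum_i f(mg_i)\le\delta\Big\}.$$
The KL divergence has $f(t)=t\log t$, and the reverse KL divergence has $f(t)=-\log t$. We say that $f$ has *finite slope* if $f'(\infty):=\lim_{t\to\infty}f(t)/t$ is finite. Reverse KL, total variation and squared Hellinger distance have finite slope. KL does not.

## 3 The Robust Scaling Problem

We work with one minus the $\delta$-worst accuracy of Wei et al.:
$$\mathrm{Err}_\delta(b)=\max_{g\in\mathbb G(\delta)}\sum_i g_i\,\ell_i(b),\qquad \mathrm{OPT}_\delta=\min_b\mathrm{Err}_\delta(b).$$
An algorithm has *ratio* $\rho$ if its output always has robust error at most $\rho\cdot\mathrm{OPT}_\delta$. The benchmark is the best scaling of the given model, so the algorithm is not penalized for defects that no scaling could repair.

Lower bounds for this problem also apply to learning from samples. Suppose a learner attains population error $\rho\cdot\mathrm{OPT}_\delta+\xi$ in time polynomial in $m$, $W$ and $1/\xi$. We can feed it draws from a validation set and take $\xi\ll1/(mn)$. This is negligible, because every nonzero robust error is at least $1/(mn)$. Our bounds then hold under the randomized versions of their complexity assumptions.

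## 4 Limits of Post-hoc Scaling under Class Prior Shifts

### 4.1 The Two Endpoints

Let $\theta_m=\max_{g\in\mathbb G(\delta)}g_1$ be the largest weight that one class can receive.

**Proposition 1 (Ignoring the radius).** *A scaling that minimizes $\max_i\ell_i(b)$ can be found in polynomial time. It has ratio $1/\theta_m$ for every divergence and radius. Under KL with $\delta>0$, this ratio is at most $\max\{1,(\log m)/\delta\}$.*

The average error is hard to minimize in general, but it is easy on the instances we use. An example *with rivals* $A\subseteq[m]$ has logit $0$ on its label and on $A$, and logit $-W$ elsewhere. A validation set is *layered* if it consists of such examples and its classes are given in layers $0,\dots,r$, where $r\ge1$ and $W=2r+1$, so that:

- the rivals of an example in layer $d<r$ lie in layer $d+1$;
- an example in layer $r$ has either no rivals or exactly layer $0$ as its rivals.

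**Proposition 2.** *On layered validation sets, a scaling that minimizes $\frac1m\sum_i\ell_i(b)$ can be found in polynomial time.*

Both propositions are proved in Appendix A.1.

### 4.2 A Nearly Tight Lower Bound for the KL Divergence

**Theorem 3 (Main result).** *Take the KL divergence and fix $\varepsilon\in(0,1)$. There is a deterministic quasi-polynomial-time map from sufficiently large 3SAT formulas to layered validation sets, with $m$ tending to infinity with the formula size, such that for all $\delta>0$ simultaneously:*

- *if the formula is satisfiable, then $\mathrm{OPT}_\delta\le(1+\delta)(\log m)^{-1+\varepsilon}$;*
- *if it is unsatisfiable, then $\mathrm{OPT}_\delta\ge\min\{1,\delta\}(\log m)^{-\varepsilon}$.*

**Corollary 4.** *Take the KL divergence, fix $\varepsilon>0$, and let $\delta=\delta(m)$ be bounded away from zero. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm outputs a scaling with ratio $(\log m)^{1-\varepsilon}/\delta$ for all large $m$. For fixed $\delta>0$, every constant ratio is NP-hard. Both claims hold on layered validation sets.*

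Proposition 1 is thus optimal up to a factor $(\log m)^{\varepsilon}$ for every $\varepsilon>0$. The proofs are in Appendices A.2–A.4, and they rest on the following object.

A *checker* consists of a finite set $X$ of items and a nonempty finite collection of tests. A *test* $T$ is a nonempty list of subsets of $X$, called *probes*. For $S\subseteq X$, let $T(S)$ be the fraction of the probes of $T$ that meet $S$. A checker is:

- *$(\alpha,\gamma)$-complete* if some $I\subseteq X$ of density at least $\alpha$ has $T(I)\le\gamma$ for every test;
- *$(\beta,\Gamma)$-sound* if every $S\subseteq X$ of density at least $\beta$ has $T(S)\ge\Gamma$ for some test.

**Lemma 5.** *Fix an integer $q\ge2$ and $\eta\in(0,1/2)$. There is a constant $C$ with the following property. Given a 3SAT formula of size $\nu\ge2$ and an integer $k\ge1$, one can build in time $\nu^{Ck}$ a checker that is $\big((8q)^{-k},\,q^{-(1-\eta)k}\big)$-complete if the formula is satisfiable, and $\big(\eta^k,\,(1-\eta)^k\big)$-sound otherwise.*

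The reduction arranges these checkers in a tree whose classes are tests and whose examples are probes. In the satisfiable case, the fraction of classes that make any errors shrinks with depth. A KL ball of fixed radius puts weight only about $1/s$ on an $e^{-s}$ fraction of the classes. Deeper layers can therefore afford larger errors and use a smaller $k$, which makes the fraction shrink faster still. Roughly $L$ layers produce a gap of roughly $L$, using roughly $e^L$ classes.

For this to work, $\alpha$ must be almost as large as $\gamma$, and the logarithm of the number of tests must be far below $1/\gamma$. Lemma 5 provides both.

### 4.3 The Exact Threshold for Divergences of Finite Slope

For $f$ of finite slope and $\delta>0$, define
$$\theta=\max\{w\in[0,1]:\ f(1-w)+wf'(\infty)\le\delta\}>0.$$
For reverse KL, $\theta=1-e^{-\delta}$.

**Theorem 6.** *Fix $f$ of finite slope and $\delta>0$. The algorithm of Proposition 1 has ratio $1/\theta$. For every $\varepsilon>0$, it is NP-hard to output a scaling with ratio $1/\theta-\varepsilon$, even on layered validation sets.*

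The proof is in Appendix A.4.

### 4.4 One Threshold per Pair of Classes

A *pairwise rule* has thresholds $\tau_{ij}=-\tau_{ji}$ and predicts $i$ when $z_i-z_j>\tau_{ij}$ for all $j\ne i$. At most one class qualifies. If none does, the rule abstains, and we count an error. Scalings are the special case $\tau_{ij}=b_j-b_i$. Ratios are still measured against the best scaling.

**Theorem 7.** *Let $\varepsilon\in(0,1)$.*

*(a) Suppose linear functions can be optimized over $\mathbb G(\delta)$ in polynomial time to any required accuracy, as is the case for KL and reverse KL. Then a pairwise rule with ratio $2+\varepsilon$ can be found in polynomial time.*

*(b) Fix $\delta>0$. It is NP-hard to output a pairwise rule with ratio $2-\varepsilon$ under KL, or with ratio $\min\{2,1/\theta\}-\varepsilon$ under a divergence of finite slope.*

The proof is in Appendix B. Part (b) is matched by part (a) together with Theorem 6.

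Part (a) also generalizes from an i.i.d. validation set. The region assigned to class $i$ is an orthant in the $m-1$ logit differences, and these orthants have VC dimension $m-1$. Robust error is 1-Lipschitz in the class errors under the maximum norm. So with probability at least $0.99$, the population robust error of the fitted rule is at most $2+\varepsilon$ times that of the best scaling, plus $O(\sqrt{m/\min_i n_i})$. No calibration term appears.

## 5 Related Work

**Post-hoc Adjustment.** Logit adjustment (Menon et al., 2021) targets the balanced error, and Zhang et al. (2021) optimize over a KL ball of priors during training. Plug-in guarantees for robust and other non-decomposable objectives (Narasimhan et al., 2022; Wei et al., 2023) depend on how well the model estimates class probabilities. Lachiche and Flach (2003) tuned class weights by hill climbing. The closest result on the tuning problem itself is by Bourke et al. (2008), who proved that reweighting for a given cost matrix is NP-complete. In a similar spirit, Borradaile et al. (2017) showed that an acyclic orientation of minimum maximum indegree is easy to find, whereas the lexicographic refinement is NP-hard.

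**Feedback Sets and Vertex Cover.** Give each vertex of a digraph one example, with its out-neighbours as rivals. Minimizing the number of errors is then the directed feedback vertex set problem. Through this encoding, the reduction of Svensson (2013) from Unique Games yields the ratio in Theorem 6 and the constant-factor claim in Corollary 4, on instances where the average error is also hard. Recent preprints announce NP-hardness of every constant factor for directed feedback vertex set, and of every factor below two for vertex cover (OpenAI, 2026a,b). We do not use them.

That encoding cannot give Theorem 3. Feedback vertex set has an $O(\log m\log\log m)$-approximation (Even et al., 1998). By Lemma 8(a) below, this gives ratio $O(\log\log m)$ on the encoded instances at any fixed KL radius.

**Proof Techniques.** We start from the 2-to-1 games theorem (Dinur et al., 2018; Khot et al., 2023). Lemma 9 follows the biased long code analyses of Dinur and Safra (2005) and Khot and Regev (2008), and it queries many neighbours at once as Bansal and Khot (2009) do. The product step in Lemma 5 discards some coordinates, an idea related to the projection step of Raz and McKenzie (1999) and to anchored parallel repetition (Bavarian et al., 2017). The tree resembles the self-composition of monotone formulas in Alekhnovich et al. (2001). Proposition 1 uses the monotone iteration familiar from energy games (Brim et al., 2011). Removing conflicting examples through a vertex cover appears in Gottlieb et al. (2014).

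## 6 Conclusions

Under standard complexity assumptions and for logits of bounded precision, minimizing the worst class error gives nearly the best efficient guarantee for a single scaling at every fixed positive KL radius. For divergences of finite slope it gives exactly the best constant. Pairwise thresholds reduce the KL ratio from roughly $\log m$ to $2+\varepsilon$.

The lower bounds are asymptotic worst-case statements, and they do not suggest that standard benchmarks are hard. Theorems 3 and 6 concern one deterministic scaling. They do not cover random mixtures of scalings or the averaged scorer analysed by Wei et al. It remains open whether the factor $(\log m)^{\varepsilon}$ in Corollary 4 can be removed.

## Appendix A: Proofs

### A.1 Proofs of Propositions 1 and 2

We first record how much weight a ball can place on a small set of classes.

**Lemma 8.** *(a) Under KL, every set $A$ of $pm$ classes, $0<p\le1$, has $g(A)\ge\min\{1,\delta/\log(1/p)\}$ for some $g\in\mathbb G(\delta)$. Moreover, for every $\lambda>0$,*
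$$\mathrm{Err}_\delta(b)\le\frac1\lambda\Big(\delta+\log\frac1m\sum_i e^{\lambda\ell_i(b)}\Big).\tag{1}$$
*(b) If $f$ has finite slope, then $\theta_m\ge\theta$. For every $\varepsilon>0$ there is $p>0$, independent of $m$, such that $g(A)\le\theta+\varepsilon$ whenever $g\in\mathbb G(\delta)$ and $|A|\le pm$.*

*Proof.* (a) Mix $\mathbf u$ with the uniform distribution on $A$, giving the latter weight $w$. By convexity, the mixture has divergence at most $w\log(1/p)$. Inequality (1) is the Gibbs variational inequality.

(b) Mix $\mathbf u$ with a point mass of weight $\theta$. Convexity gives $f(1-\theta+m\theta)\le f(1-\theta)+m\theta f'(\infty)$. So the mixture has divergence at most $f(1-\theta)+\theta f'(\infty)\le\delta$.

For the second claim, let $a=|A|/m$ and $w=g(A)$. Jensen's inequality gives
$$a f(w/a)+(1-a)f\big((1-w)/(1-a)\big)\le\delta.$$
If the claim failed, there would be a sequence with $a\to0$ and $w\to w_0\ge\theta+\varepsilon$. In the limit, $w_0f'(\infty)+f(1-w_0)\le\delta$. This contradicts the definition of $\theta$. ∎

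*Proof of Proposition 1.* The examples on which a scaling $b$ is correct impose inequalities $b_i>b_j+c$, with integers $|c|\le2W$. Around any simple cycle of these inequalities, the constants sum to at most $-1$. Hence the system $b_i\ge b_j+c+1/m$ has no positive cycle. Longest paths give a solution whose coordinates are multiples of $1/m$ in $[0,m(2W+1)]$. Its class errors are no larger than those of $b$, so it suffices to search this grid.

Fix a target $v$ and start from $b=0$. While some class has $\ell_i(b)>v$, raise $b_i$ by $1/m$. Report failure on leaving the grid. This takes $O(m^3W)$ steps.

Suppose a grid point $b^*$ meets the target. We claim that $b\le b^*$ throughout. If $b\le b^*$ and $b_i=b_i^*$, then $\ell_i(b)\le\ell_i(b^*)\le v$, so coordinate $i$ is not raised. This proves the claim, and so the procedure succeeds. Trying the at most $n+m$ possible values of $v$ finds a minimizer $\hat b$.

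Since $\mathbb G(\delta)$ is invariant under permutations, every $b$ satisfies
$$\mathrm{Err}_\delta(\hat b)\le\max_i\ell_i(\hat b)\le\max_i\ell_i(b)\le\mathrm{Err}_\delta(b)/\theta_m.$$
The KL bound follows from Lemma 8(a) with $p=1/m$. ∎

*Proof of Proposition 2.* Let $Z$ be a set of classes that contains layer $0$. Call an example *cut* if its label lies in $Z$ and one of the following holds:

- it is in a layer $d<r$ and has a rival outside $Z$;
- it is in layer $r$ and has rivals.

Given $b$, let $Z$ consist of the classes whose offset is at most the largest offset in layer $0$. Then $b$ errs on every cut example.

Conversely, given $Z$, assign each class $i$ in layer $d$ the offset
$$b_i=-d\ \text{ if }i\in Z,\qquad b_i=r+1-d\ \text{ otherwise}.\tag{2}$$
These offsets lie in $[-r,r]$, so logits equal to $-W$ never matter. Comparing each label with its rivals shows that (2) errs on exactly the cut examples.

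It remains to minimize the weight of the cut examples, which is a minimum cut problem. Create a node for each class and each example. Add an arc of capacity $1/n_i$ from class $i$ to each of its examples. Add arcs of infinite capacity from the source to layer $0$, from each example in a layer $d<r$ to its rivals, and from each layer-$r$ example with rivals to the sink. ∎

### A.2 Proof of Lemma 5

We use two published results. A *2-to-1 game* is a bipartite graph $(U,V,E)$ with a probability distribution on its edges and a 2-to-1 map $\pi_e:[2R]\to[R]$ for each edge. A labelling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the game is the largest probability with which a labelling satisfies a random edge.

**Fact A** (Dinur et al., 2018; Khot et al., 2023). *For every $\xi>0$ there are $R$ and a polynomial-time map from 3SAT formulas to 2-to-1 games, such that satisfiable formulas give value at least $1-\xi$ and unsatisfiable formulas give value at most $\xi$.*

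Let $\mu_p$ be the law of a subset of $[R]$ that contains each element independently with probability $p$.

**Fact B** (Friedgut, 1998; see Dinur and Safra, 2005). *For $q\ge2$ and $\zeta'>0$ there is $N$, independent of $R$, with the following property. For every upward-closed family $\mathcal N\subseteq2^{[R]}$, there are $p\in[1/(2q),1/q]$ and a family $\mathcal J$ depending on at most $N$ coordinates such that $\mu_p(\mathcal N\triangle\mathcal J)\le\zeta'$.*

This is Friedgut's junta theorem, applied at a point $p$ where the total influence $\frac{d}{dp}\mu_p(\mathcal N)$ is at most $2q$. Such a point exists by the mean value theorem.

We first build a checker in which each item points to one test. In the unsatisfiable case, almost every item of any dense set points to a test that the set nearly saturates.

**Lemma 9.** *Fix an integer $q\ge2$ and $\zeta\in(0,1)$. From a 3SAT formula one can build in polynomial time a checker with items $X$ and tests $T_v=(B_{v,\omega})_{\omega\in\Omega}$ for $v\in V$, together with a map $x\mapsto v(x)$, such that:*

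- *if the formula is satisfiable, the checker is $(1/(8q),1/q)$-complete;*
- *otherwise, for every $S\subseteq X$ and uniform $x\in X$,*
$$\Pr\big[x\in S\ \text{ and }\ T_{v(x)}(S)<1-\zeta\big]\le\zeta.\tag{3}$$

*Proof.* Choose an integer $s$ with $(1-\zeta/2)^s\le\zeta/8$. Put $\zeta'=\zeta/(8s)$ and $t=\lceil8s/\zeta\rceil$, and take $N\ge1$ from Fact B. Apply Fact A with $\xi=\zeta/(8t^2N^2)$.

**Construction.** Draw an item $x=(e_1,\dots,e_t,F)$ as follows. Draw $u$ from its marginal distribution, and draw $t$ independent edges $e_j=(u,v_j)$ conditional on $u$. Let $F\subseteq[2R]$ contain each label independently with probability $1/(4q)$. Put $v(x)=v_1$.

Let $\Omega=[q]^R$ and $G_\omega=\{a:\omega_a=1\}$, so that $G_\omega\sim\mu_{1/q}$ for uniform $\omega$. Define
$$B_{v,\omega}=\{x:\ v_j=v\text{ and }\pi_{e_j}(F)\subseteq G_\omega\text{ for some }j\}.$$
We first analyse this distribution on items, and make it uniform at the end.

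**Satisfiable case.** Let $\sigma$ be a labelling of value at least $1-\xi$. Let $I$ consist of the items whose edges are all satisfied and that have $\sigma(u)\in F$. Its probability is at least $(1-t\xi)/(4q)\ge3/(16q)$. If $B_{v,\omega}$ meets $I$, then $\sigma(v)\in G_\omega$. Hence $T_v(I)\le1/q$ for every $v$.

**Unsatisfiable case.** Fix $S$. The family $\mathcal N_v=\{G_\omega:B_{v,\omega}\cap S\ne\emptyset\}$ is upward closed, and $\mu_{1/q}(\mathcal N_v)=T_v(S)$. Let $V_0=\{v:T_v(S)<1-\zeta\}$.

For $v\in V_0$, Fact B gives $p_v$ and a family $\mathcal J_v$ that depends on a set $A_v$ of at most $N$ coordinates. Since $\mu_p(\mathcal N_v)$ is nondecreasing in $p$,
$$\mu_{p_v}(\mathcal J_v)\le1-\zeta+\zeta'\le1-\zeta/2.$$
For $v\notin V_0$, put $A_v=\emptyset$. We split the event in (3) into three parts.

*First*, suppose $v_1\in V_0$ but fewer than $s$ indices $j$ have $v_j\in V_0$. The edges are exchangeable, so this has probability at most $s/t\le\zeta/8$.

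*Second*, suppose two of the sets $\pi_{e_j}^{-1}(A_{v_j})$ intersect. Label each $v$ by a random element of $A_v$. Label each $u$ by drawing an edge $e'=(u,v')$ conditional on $u$, and then a random element of $\pi_{e'}^{-1}(A_{v'})$. Use arbitrary labels when these sets are empty. The expected value of this labelling is at least $1/(2N^2)$ times the probability that the sets for $e_1$ and $e_2$ intersect. That probability is therefore at most $2N^2\xi$. By a union bound, the second part has probability at most $t^2N^2\xi=\zeta/8$.

*Third*, fix edges with $v_1\in V_0$ for which neither of the above occurs, and select $s$ indices with $v_j\in V_0$. The set $\pi_{e_j}(F)$ contains each label independently with probability at most $1/(2q)$. Using fresh randomness for each selected $j$, we can enlarge it to a set $G_j\sim\mu_{p_{v_j}}$. If $x\in S$, then $G_j\in\mathcal N_{v_j}$ for all selected $j$. The events $G_j\in\mathcal J_{v_j}$ depend on disjoint parts of $F$ and on separate fresh randomness, so they are independent. Thus $x\in S$ has conditional probability at most
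$$s\zeta'+(1-\zeta/2)^s\le\zeta/4.$$
The three parts total at most $\zeta/2$.

**Uniform items.** The item distribution has polynomial support. Replace it by the uniform distribution on a multiset of polynomial size, within total variation distance $\min\{\zeta/2,1/(16q)\}$. Let each probe contain all copies of its items. Adding to $S$ all copies of its members does not change any $T_v(S)$, and it only enlarges the event in (3). Both claims follow. ∎

*Proof of Lemma 5.* Choose an integer $p\ge1$ with $(\eta/2)^{1/p}\ge1-\eta/2$. Then choose $\zeta\in(0,\eta/2]$ so small that
$$(2p\zeta)^{\eta}\le\eta\,2^{-p-1}.\tag{4}$$
In particular $2p\zeta<1$. Take the checker of Lemma 9. Neither $p$ nor $\zeta$ depends on $k$.

The new item set is $X^k$. There is a test for each $P\subseteq[k]$ with $|P|\ge(1-\eta)k$ and each $(v_i)_{i\in P}\in V^P$. Its probes are
$$\{y\in X^k:\ y_i\in B_{v_i,\omega_i}\text{ for all }i\in P\},\qquad\omega\in\Omega^P.$$
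The construction takes time $\nu^{O(k)}$. In the satisfiable case, $I^k$ has density at least $(8q)^{-k}$ and meets at most a $q^{-|P|}$ fraction of the probes of each test. This proves completeness.

Now assume (3), and let $S\subseteq X^k$ have density at least $\eta^k$. For $0\le j\le k$, $P\subseteq[j]$ and $x\in X^k$, define
$$\phi_{j,P}(x)=\Pr_{\omega\in\Omega^P}\big[\exists y\in S:\ y_i\in B_{v(x_i),\omega_i}\text{ for }i\in P,\ \ y_i=x_i\text{ for }i>j\big].$$
Let $\Psi_{j,P}=\mathbb E_x\,\phi_{j,P}(x)^p$ for uniform $x$. Then $\Psi_{0,\emptyset}$ is the density of $S$. We claim that for $P\subseteq[j-1]$,
$$\Psi_{j-1,P}\le(1-\zeta)^{-p}\,\Psi_{j,P\cup\{j\}}+p\zeta\,\Psi_{j,P}.\tag{5}$$

To prove this, fix every coordinate of $x$ except $x_j$. For $\omega\in\Omega^P$, let
$$S_\omega=\{y_j:\ y\in S,\ \ y_i\in B_{v(x_i),\omega_i}\text{ for }i\in P,\ \ y_i=x_i\text{ for }i>j\}.$$
This set does not depend on $x_j$. The three functions in (5) are
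$$\phi:=\phi_{j-1,P}=\Pr_\omega[x_j\in S_\omega],\qquad \psi:=\phi_{j,P}=\Pr_\omega[S_\omega\ne\emptyset],\qquad \phi_{j,P\cup\{j\}}=\mathbb E_\omega\,T_{v(x_j)}(S_\omega).$$
Put
$$h=\Pr_\omega\big[x_j\in S_\omega\text{ and }T_{v(x_j)}(S_\omega)<1-\zeta\big].$$
Then $0\le h\le\phi\le\psi$ and $\phi_{j,P\cup\{j\}}\ge(1-\zeta)(\phi-h)$. Applying (3) to each nonempty $S_\omega$ gives $\mathbb E_{x_j}h\le\zeta\psi$. Finally,
$$\phi^p\le(\phi-h)^p+p\,\psi^{p-1}h.$$
Since $\psi$ does not depend on $x_j$, taking expectations proves (5).

By (5), at least one of the following holds:
$$\Psi_{j,P\cup\{j\}}\ge\tfrac12(1-\zeta)^p\,\Psi_{j-1,P},\qquad\qquad\Psi_{j,P}\ge\Psi_{j-1,P}/(2p\zeta).$$
Process $j=1,\dots,k$ in order. Add $j$ to $P$ if the first inequality holds, and discard $j$ otherwise. If $c$ coordinates are discarded, the final set $P$ satisfies
$$1\ge\Psi_{k,P}\ge\big(\tfrac\eta2(1-\zeta)^p\big)^k(2p\zeta)^{-c}.$$
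By (4) and $1-\zeta\ge1/2$, this gives $(2p\zeta)^c\ge(2p\zeta)^{\eta k}$. Hence $c\le\eta k$, so each $\phi_{k,P}(x)$ equals $T(S)$ for one of our tests. The largest of these values is at least
$$\Psi_{k,P}^{1/p}\ge\big((\eta/2)^{1/p}(1-\zeta)\big)^k\ge(1-\eta/2)^{2k}\ge(1-\eta)^k.\qquad∎$$

### A.3 Proof of Theorem 3

**From checkers to a validation set.** Take $r$ checkers with item sets $X_0,\dots,X_{r-1}$, and let $M$ be the reciprocal of a positive integer. Form the tree whose nodes at depth $d$ are the words $w\in X_0\times\dots\times X_{d-1}$. The children of $w$ are the words $wx$ with $x\in X_d$.

Each node $w$ owns a nonempty block $C_w$ of classes. The blocks are disjoint, and blocks at the same depth have equal size.

- At depth $d<r$, each class of $C_w$ is assigned a test of checker $d$, with all tests used equally often in the block. The class has one example for each probe $B$ of its test, with rivals $\bigcup_{x\in B}C_{wx}$.
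- At depth $r$, each class has $1/M$ examples. One has the root block as its rivals, and the others have no rivals.

With $W=2r+1$, this validation set is layered.

**Lemma 10.** *(a) Suppose checker $d$ is $(\alpha_d,\gamma_d)$-complete for each $d<r$, and put $\gamma_r=M$. Then there is a scaling under which, at each depth $d$, all class errors are at most $\gamma_d$, and at most an $\exp(-\sum_{j<d}\alpha_j)$ fraction of them are nonzero.*

*(b) Suppose each checker is $(\beta,\Gamma)$-sound and has at most $H$ tests. Given any scaling, let $c_d$ be the fraction of classes at depth $d$ whose error is at least $\Gamma$ (at least $M$ when $d=r$). Then*
$$c_r+H\sum_{d<r}c_d\ge1-r\beta.\tag{6}$$

*Proof.* (a) Let $I_d$ witness the completeness of checker $d$. Call a node $(x_0,\dots,x_{d-1})$ *live* if $x_j\notin I_j$ for all $j<d$. The live fraction at depth $d$ is at most $\prod_{j<d}(1-\alpha_j)$.

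Use the offsets (2), with $Z$ the union of the live blocks. Classes outside $Z$ make no errors. A class in a live block at depth $d<r$, with test $T$, has error $T(I_d)\le\gamma_d$. A class in a live leaf has error $M$.

(b) Call a node *low* if every offset in its block is at most the largest offset in the root block. Let $a_d$ be the fraction of low nodes at depth $d$. Then $a_0=1$. Every class of a low leaf errs on its example with rivals, so $c_r\ge a_r$.

For a low node $w$ at depth $d<r$, let $S_w=\{x:wx\text{ is not low}\}$. A class of $C_w$ with test $T$ has error at least $T(S_w)$. So if $S_w$ has density at least $\beta$, then at least a $1/H$ fraction of $C_w$ has error at least $\Gamma$. Such nodes form at most an $Hc_d$ fraction of depth $d$. Every other low node has more than a $1-\beta$ fraction of low children. Hence
$$a_{d+1}\ge a_d-Hc_d-\beta.$$
Summing over $d$ gives (6). ∎

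*Proof of Theorem 3.* Put $\kappa=\varepsilon/3$. Choose $q$ so that $Q=8q$ satisfies $Q^{\kappa/2}\ge8$, and put $\eta=Q^{-3/\kappa}\le\kappa/3$. Then $q\ge Q^{1-\kappa/2}$, and so $q^{1-\eta}\ge Q^{1-\kappa}$.

For a formula of size $\nu$, let $L=Q^J$ be the least power of $Q$ that is at least $(\log\nu)^{2/\kappa}$. Put $k_0=\lceil\kappa J\rceil$.

Starting from the root, divide the depths into stages $k=J,J-1,\dots,k_0$. Stage $k$ consists of $L$ consecutive depths, each using the checker of Lemma 5 with parameter $k$. Thus $r\le JL$, and each checker has at most $H=\nu^{CJ}$ tests and at most $H$ items. Take $M=1$.

Give every depth the same number of classes, namely $\lceil e^L\rceil$ times the product of all item counts and test counts of the $r$ checkers. This meets the divisibility requirements of the construction. Since $\log\nu\le L^{\kappa/2}$, for large $\nu$ we have
$$L\le\log m=O(J^2L\log\nu)\le L^{1+\kappa}.\tag{7}$$
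In particular, the construction takes quasi-polynomial time.

**Satisfiable case.** Take the scaling of Lemma 10(a), and put $\lambda=L^{1-\kappa}/Q$. In stage $k$, the class errors are at most $Q^{-(1-\kappa)k}\le L^\kappa Q^{-k}$. Therefore
$$\lambda\ell_i\le LQ^{-k-1}.$$
We check that $e^{\lambda\ell_i}$ has average at most 2 at every depth.

- In stage $J$, every term is at most $e^{1/Q}\le2$.
- In a stage $k<J$, the preceding stage has $L$ depths with $\alpha=Q^{-k-1}$. So at most an $\exp(-LQ^{-k-1})$ fraction of the errors are nonzero, and they contribute at most 1 to the average.
- At the leaves, the errors are at most 1, and the nonzero fraction is at most $\exp(-LQ^{-k_0})\le e^{-\lambda}$.

By (1) and (7), for large $\nu$,
$$\mathrm{OPT}_\delta\le\frac{\delta+\log2}{\lambda}\le Q(1+\delta)(\log m)^{-\frac{1-\kappa}{1+\kappa}}\le(1+\delta)(\log m)^{-1+\varepsilon}.$$

**Unsatisfiable case.** We have $\eta^{k_0}\le L^{-3}$ and $(1-\eta)^J\ge2^{-J}\ge L^{-\kappa}$. So every checker is $(L^{-3},L^{-\kappa})$-sound, and $rL^{-3}\le1/2$. All depths have equally many classes, so (6) shows that under every scaling,
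$$\text{at least a }\frac1{2H(r+1)}\text{ fraction of the classes have error at least }L^{-\kappa}.\tag{8}$$
For large $\nu$, $\log(2H(r+1))=O(J\log\nu)\le L^\kappa$. By Lemma 8(a), some prior in the ball gives these classes total weight at least $\min\{1,\delta\}L^{-\kappa}$. Thus any scaling that satisfies (8) has
$$\mathrm{Err}_\delta\ge\min\{1,\delta\}L^{-2\kappa}\ge\min\{1,\delta\}(\log m)^{-\varepsilon}.\qquad∎$$

### A.4 Proofs of Corollary 4 and Theorem 6

*Proof of the first claim of Corollary 4.* We may assume $\varepsilon<1$. Apply Theorem 3 with $\varepsilon/3$. Its two bounds differ by the factor
$$\frac{\min\{1,\delta\}}{1+\delta}(\log m)^{1-2\varepsilon/3}.$$
Because $\delta$ is bounded away from zero, this exceeds $(\log m)^{1-\varepsilon}/\delta$ for large $m$. The output of an algorithm with the latter ratio therefore violates (8) exactly when the formula is satisfiable. Checking (8) decides 3SAT in quasi-polynomial time. ∎

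**A tree of constant depth.** The remaining claims use one polynomial-size construction. Fix constants $\epsilon,\rho\in(0,1/4)$. Choose
$$q\ge\epsilon^{-2},\qquad r=\lceil8q\log(1/\rho)\rceil,\qquad\eta=\epsilon/r.$$
At every depth, use the checker of Lemma 5 with $k=1$. It is $(1/(8q),\epsilon)$-complete in the satisfiable case and $(\epsilon/r,1-\epsilon)$-sound otherwise.

Give each internal block one class per test. Enlarge the leaf blocks until at most $m^\epsilon$ classes are internal and $m$ exceeds any required constant. With $\gamma=\epsilon$, Lemma 10 gives the following two statements.

**(Y)** If the formula is satisfiable, then under some scaling all internal classes have error at most $\gamma$, all leaf classes have error at most $M$, and at most $\rho m$ leaf classes have nonzero error.

**(N)** If it is unsatisfiable, then under every scaling either some class has error at least $1-\epsilon$, or at least $(1-2\epsilon)m$ classes have error at least $M$.

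The alternative in (N) can be checked directly from the class errors, and it implies
$$\mathrm{Err}_\delta\ge(1-2\epsilon)\min\{\theta_m,M\}.\tag{9}$$
So any ratio below the gap between (Y) and (9) is NP-hard to achieve.

*Proof of the second claim of Corollary 4.* Take $M=1/\lfloor(\log m)/\delta\rfloor$, which lies between $\delta/\log m$ and $2\delta/\log m$. By Lemma 8(a), the bound (9) is at least $(1-2\epsilon)\delta/\log m$.

In case (Y), put $\lambda=(1-2\epsilon)(\log m)/\gamma$. Using only $\gamma\ge\epsilon$, we obtain
$$\frac1m\sum_ie^{\lambda\ell_i}\le1+m^{-\epsilon}+\rho e^{2\delta/\epsilon}\le1+\epsilon\delta$$
for small enough $\rho$ and large enough $m$. By (1),
$$\mathrm{OPT}_\delta\le\gamma\cdot\frac{1+\epsilon}{1-2\epsilon}\cdot\frac\delta{\log m}.\tag{10}$$
The gap is at least $(1-2\epsilon)^2/((1+\epsilon)\gamma)$. Since $\gamma=\epsilon$, it is unbounded as $\epsilon\to0$. ∎

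*Proof of Theorem 6.* The upper bound follows from Proposition 1 and $\theta_m\ge\theta$.

For the lower bound, take $M=1/\lceil1/\theta\rceil\le\theta$. Then the bound (9) equals $(1-2\epsilon)M$. By Lemma 8(b), we can choose $\rho$ so that any $\rho m$ classes have total weight at most $\theta+\epsilon$. In case (Y),
$$\mathrm{OPT}_\delta\le\epsilon+M(\theta+\epsilon).$$
The gap tends to $1/\theta$ as $\epsilon\to0$. ∎

## Appendix B: Extension to Pairwise Rules

*Proof of Theorem 7(a).* Say that an example $z$ of class $i$ and an example $z'$ of class $j\ne i$ *conflict* if
$$z_i-z_j\le z'_i-z'_j.$$
No pairwise rule is correct on both. Conversely, given a set of examples without conflicts, choose each $\tau_{ij}$ strictly above the values of $z_i-z_j$ on its class-$j$ examples and strictly below those on its class-$i$ examples. The resulting rule is correct on the whole set.

Introduce a variable $y_z\in[0,1]$ for each example, and let $\bar y_i$ be its average over class $i$. Consider the convex program
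$$\min_y\ \max_{g\in\mathbb G(\delta)}\sum_ig_i\bar y_i\qquad\text{subject to}\qquad y_z+y_{z'}\ge1\ \text{ for every conflict}.$$
The error indicators of any scaling are feasible, so the optimum is at most $\mathrm{OPT}_\delta$. Find a feasible $y$ within $\varepsilon/(2mn)$ of the optimum.

The examples with $y_z<1/2$ have no conflicts, so we can fit a rule that is correct on all of them. Its error on class $i$ is at most $2\bar y_i$. Its robust error is therefore at most $2\,\mathrm{OPT}_\delta+\varepsilon/(mn)$.

Since $\mathbf u\in\mathbb G(\delta)$, every nonzero robust error is at least $1/(mn)$. If $\mathrm{OPT}_\delta=0$, the rule thus has robust error zero. Otherwise its robust error is at most $(2+\varepsilon)\mathrm{OPT}_\delta$. ∎

*Proof of Theorem 7(b).* We modify the constant-depth tree of Appendix A.4. An *upward* example of a non-root class has the block of the parent node as its rivals. Give each non-root internal class as many upward examples as it has original examples. In each leaf class, replace the example that has rivals by an upward example.

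**Satisfiable case.** At depth $d$, use offset $-d$ on live blocks and $+d$ on all other blocks. A live internal class errs on at most an $\epsilon$ fraction of its original examples. A class that is not live is correct on all its upward examples. So every internal error is at most $(1+\epsilon)/2$. Live leaf classes have error $M$, and the other leaf classes have error zero. Thus (Y) holds with $\gamma=(1+\epsilon)/2$, and it is witnessed by a scaling.

**Unsatisfiable case.** Fix a pairwise rule. Now call a node *low* if it is the root, or if the rule errs on every upward example in its block.

Suppose $wx$ is not low. Then some class $j\in C_{wx}$ has a correct upward example, which forces $\tau_{ij}>0$ for all $i\in C_w$. The rule therefore errs on every example of $C_w$ whose rivals include $C_{wx}$.

As before, let $S_w=\{x:wx\text{ is not low}\}$. If $w$ is low and internal, a class of $C_w$ with test $T$ errs on all its upward examples and on at least a $T(S_w)$ fraction of its original examples. Its error is thus at least $T(S_w)$. Classes of low leaves have error at least $M$. The proof of Lemma 10(b) uses only these two facts and that the root is low. So (N) and (9) hold for every pairwise rule.

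**The gap.** Under KL, choose $M$ and $\rho$ as in the derivation of (10). The gap is at least $(1-2\epsilon)^2/((1+\epsilon)\gamma)$, which tends to 2 as $\epsilon\to0$.

Under a divergence of finite slope, take $M=1/2$. In case (Y), all errors are at most $\gamma$, and at most $\rho m+m^\epsilon$ of them are nonzero. For small $\rho$ and large $m$, Lemma 8(b) gives $\mathrm{OPT}_\delta\le\gamma(\theta+\epsilon)$. The bound (9) is at least $(1-2\epsilon)\min\{\theta,1/2\}$. The ratio of these two bounds tends to $\min\{2,1/\theta\}$ as $\epsilon\to0$. ∎
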